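# The asymptotic distribution of the synchrosqueezing transform – exponential decay at a fixed time and a central limit theorem with logarithmic normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synchrosqueezing transform (SST) of a harmonic signal in stationary Gaussian noise as the resolution $\alpha$ tends to zero, in the null and non-null cases. At a fixed time, $\alpha\log|\mathrm{SST}|$ converges almost surely to a negative random variable, and no centering and scaling gives a nondegenerate limit. Hence the central limit theorem stated by Sourisseau, Wu and Zhou does not hold. We prove one that replaces it. After integration over a period $T\to\infty$, SST is asymptotically normal at the scale $\sqrt{\alpha T\log\min(T,1/\alpha)}$, with an explicit variance and with no relation imposed between $T$ and $\alpha$. The convergence is joint in time and frequency. On a compact band of positive frequencies, $T\to\infty$ is also necessary.

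## 1. Introduction

Many recorded signals oscillate with an amplitude and a frequency that drift. Time-frequency analysis describes them through local spectra, most simply through the short-time Fourier transform (STFT). SST [10], a form of reassignment [2], sharpens the STFT by moving each coefficient to the frequency indicated by its phase. This step is nonlinear, so even Gaussian noise produces an output whose law is hard to identify.

The stability of SST under noise is studied in [9, 16]. Sourisseau, Wu and Zhou [14] began the study of its limiting distribution. Their main theorem states that, at a fixed time and frequency, the centered discretized SST converges to a complex normal law with positive variance. Wu and Zhou [15] later approximated the STFT of nonstationary non-Gaussian noise by a Gaussian field and justified a bootstrap for SST. That result compares two transforms and does not identify a limit law. For noise-free signals with two components, Chand, Nolen and Wu [7] used the holomorphic structure of the reassignment rule and derived small-$\alpha$ asymptotics. The same structure underlies the study of spectrogram zeros [5, 11].

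In this paper we show that the limit theorem of [14] is false, and we determine what holds instead. Theorem 4.1 gives the asymptotics of exactly the statistic considered there. Theorem 4.2 is a central limit theorem (CLT) for its time integral, jointly over several times and frequencies; such joint laws are listed as an open problem in [14]. Theorem 4.3 shows that a long time integral is needed.

There are three technical difficulties. The first is that the two-point function of the SST integrand blows up like the inverse square of the distance. We compute this singularity with divided differences, a standard device for Gaussian zeros [1, 12]. It produces a logarithm in the variance, as in kernel density estimation from a differentiable path [13].

The second is that the variance is the wrong normalization when $T$ is much smaller than $1/\alpha$, because part of it comes from events too rare to be seen. A similar effect is known for billiards with cusps [4]. We truncate these events and compare SST with SST at a coarser resolution.

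The third is the degeneracy of the STFT near frequency zero, already noted in [14]. It is harmless except at the frequency of the signal, where it makes the limiting variance infinite.

Sections 2 and 3 describe the algorithm and the model. Section 4 states the results, Section 5 gives a test, and Section 6 concludes. The proofs are in the appendices. The letters $c,C$ denote positive constants that may depend on the model and on other fixed quantities, and $x\asymp y$ means $cy\le x\le Cy$. Complex vectors are treated as real vectors when we speak of densities or covariance matrices.

## 2. The SST algorithm

For a signal $f$, a noise $\Phi$ and a window $h$, the STFT, the reassignment rule and the kernel of [14] are
$$
V(t,\eta)=(f+\Phi)\big(h(\cdot-t)e^{-2\pi i\eta(\cdot-t)}\big),\qquad \Omega=\frac{\partial_tV}{2\pi iV},\qquad g_\alpha(u)=\frac{e^{-|u|^2/\alpha}}{\sqrt{\pi\alpha}} .
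$$
Note that $\Omega$ is complex valued.

Let $\ell_0$ be Lebesgue measure, and let $\ell_\Delta=\Delta\sum_{l\in\mathbb Z}\delta_{l\Delta}$ for $\Delta>0$. For $\xi>0$ and $0\le a<b\le\infty$, define SST and its demodulated time integral by
$$
S(t,\xi)=\int_{(a,b]}V(t,\eta)\,g_\alpha(\xi-\Omega(t,\eta))\,\ell_{\Delta\eta}(d\eta),\qquad
\mathcal S(s,\xi)=\int_{[0,sT]}e^{-2\pi i\xi t}S(t,\xi)\,\ell_{\Delta t}(dt).
$$
The first integrand is zero where $V=0$. The parameters $\alpha,T,b,\Delta t,\Delta\eta$ depend on an index $n\to\infty$, while $a$ is fixed.

The statistic $S_{\alpha,\xi,n}$ of [14] is $S(0,\xi)$ with
$$
a=0,\qquad \Delta\eta=n^{-1/2-\beta},\qquad b=n^{1/2-\beta},\qquad n\alpha\to1, \tag{1}
$$
where $\beta>0$ is small.

## 3. Mathematical model

**Assumption 3.1.** $\Phi$ is a real, centered, stationary Gaussian generalized process, extended linearly to complex test functions. Its spectral density satisfies $p(\lambda)\asymp(1+|\lambda|)^\varrho$ for some $\varrho\in\mathbb R$.

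**Assumption 3.2.** The window is $h(x)=(2\pi)^{-1/2}e^{-x^2/2}$. The signal is $f(t)=Ae^{2\pi i(\xi_0t+\phi_0)}$ with $A\ge0$ and $\xi_0>0$. The null case is $A=0$.

These give the mean, covariance and pseudocovariance used in [14], and we assume them throughout. The CLT also needs decay of correlations in time.

**Assumption 3.3.** $p$ is smooth, and $|p^{(j)}(\lambda)|\le C_j(1+|\lambda|)^\varrho$ for every $j$.

White noise satisfies this, as does every positive rational spectral density.

## 4. Statistical analysis of SST

### 4.1. The reassignment rule

Identify $(t,\eta)$ with $z=t-2\pi i\eta$, and call $\eta$ the height of $z$. The function $F(z)=(f+\Phi)(h(\cdot-z))$ has an entire version. Completing the square in $h$ gives
$$
V=e^{-2\pi^2\eta^2}F(z),\qquad \Omega-\xi=\frac{G(z)}{F(z)},\qquad G:=\frac{F'}{2\pi i}-\xi F. \tag{2}
$$
For small $\alpha$, the SST integrand therefore concentrates near the zeros of $G$. These are isolated points of the plane, and a line of fixed time almost surely misses them.

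### 4.2. Distribution of $S(0,\xi)$

**Theorem 4.1.** Let $\varrho\in\mathbb R$, $A\ge0$ and $\xi>0$, and put $q(\eta)=|\Omega(0,\eta)-\xi|^2$. Almost surely $q$ has a unique minimizer $\eta_*$ on $[0,\infty)$, and $D=q(\eta_*)>0$. The law of $D$ has no atoms.

Let $a=0$, $b\to\infty$, $\alpha\to0$ and $\Delta\eta\to0$, and write $S_n=S(0,\xi)$.

1. Almost surely,
$$
\alpha\log|S_n|\to-D,\qquad \frac{S_n}{|S_n|}\to\frac{V(0,\eta_*)}{|V(0,\eta_*)|}.
$$
2. If $\Delta\eta=o(\sqrt\alpha)$, then $e^{D/\alpha}S_n\to V(0,\eta_*)\sqrt{2/q''(\eta_*)}$ almost surely on $\{\eta_*>0\}$.
3. For any deterministic $c_n\in\mathbb C$ and $d_n\ne0$, every weak limit of $(S_n-c_n)/d_n$ is a point mass.

Under (1) we obtain $|S_{\alpha,\xi,n}|=e^{-n(D+o(1))}$. This contradicts [14, Theorem 5.6], and by part 3 no other normalization of $g_\alpha$ restores that theorem.

*Remark.* The proof in [14] uses a lemma asserting that the integrands at $\eta$ and $\eta'$ stay strongly correlated over a distance independent of $\alpha$. At heights in a compact subset of $(0,\infty)$, Lemma C.1 below bounds their covariance by $C\alpha/(\alpha+|\eta-\eta'|^2)$, while their variances are of order one.

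### 4.3. Distribution of $\mathcal S(s,\xi)$

For $\eta>0$, let $\varphi_z$ be the density of the Gaussian vector $(G(z),G'(z))$. Define
$$
\gamma(z)=\varphi_z(0)\,\mathbb E\big[|V|^2|F|^4\,\big|\,G=G'=0\big],\qquad
\tilde\gamma(z)=\varphi_z(0)\,\mathbb E\big[V^2|F|^4\,\big|\,G=G'=0\big].
$$
Both are continuous and have period $1/\xi_0$ in $t$, and $\gamma>0$. Writing $\langle\cdot\rangle$ for the mean value over $t\in\mathbb R$, put
$$
\nu(\xi)=\frac\pi2\int_a^{b_\infty}\langle\gamma\rangle\,d\eta,\qquad
\wp(\xi)=\frac\pi2\int_a^{b_\infty}\langle e^{-4\pi i\xi t}\tilde\gamma\rangle\,d\eta,\qquad b_\infty=\lim b. \tag{3}
$$
By periodicity, $\wp(\xi)=0$ unless $A>0$ and $2\xi/\xi_0$ is an integer.

**Theorem 4.2.** Suppose Assumption 3.3 holds, and fix distinct $\xi_1,\dots,\xi_r>0$. Assume the following.

- $\alpha\to0$, $T\to\infty$, and $\Delta t,\Delta\eta=O(\sqrt\alpha)$.
- $b\to b_\infty\in(a,\infty]$. If $b_\infty=\infty$, then either $\varrho<5$, or $\varrho<8$ and $\Delta t=\Delta\eta=0$.
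- If $A>0$ and $\xi_0\in\{\xi_1,\dots,\xi_r\}$, then $a>0$.

Then $0<\nu(\xi_j)<\infty$, and, in the sense of finite-dimensional distributions in $s>0$,
$$
\left(\frac{\mathcal S(s,\xi_j)-\mathbb E\mathcal S(s,\xi_j)}{\sqrt{\alpha T\log\min(T,1/\alpha)}}\right)_{j\le r}\Longrightarrow (Z_j(s))_{j\le r}.
$$
Here the $Z_j$ are independent centered complex Gaussian processes with
$$
\mathbb EZ_j(s)\overline{Z_j(s')}=\nu(\xi_j)\min(s,s'),\qquad \mathbb EZ_j(s)Z_j(s')=\wp(\xi_j)\min(s,s').
$$
If $a>0$, then also $\operatorname{Var}\mathcal S(1,\xi_j)\sim\nu(\xi_j)\,\alpha T\log(1/\alpha)$.

The theorem covers the scheme (1) in the range $\varrho<5$ of [14], and it covers every $\varrho$ on a bounded band. If $a>0$, $\alpha\sim1/n$ and $T=\sqrt n$, the variance of the normalized statistic tends to twice the variance of its limit law.

*Remark.* The third hypothesis cannot be dropped from the statement. If $A>0$ and $\xi=\xi_0$, then $G$ is centered, so conditioning on $G=G'=0$ leaves $\mathbb EF\neq0$ unchanged. The imaginary part of
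$$
2\pi i(G'+2\pi i\xi G)=F''+4\pi^2\xi^2F \tag{4}
$$
has standard deviation $O(\eta)$. Hence $\gamma\ge c/\eta$ near $\eta=0$, and $\nu(\xi_0)=\infty$ when $a=0$.

**Theorem 4.3.** Let $0<a<b_\infty<\infty$ and $\alpha,\Delta\eta\to0$, and let $T>0$ stay bounded. For any deterministic $c_n$ and $d_n\neq0$, every weak limit of $(\mathcal S(1,\xi)-c_n)/d_n$ has an atom.

On such a band, and under the other hypotheses of Theorem 4.2, a nondegenerate normal limit therefore exists if and only if $T\to\infty$.

## 5. An application – detecting an oscillatory component

The following is an integrated form of the Fisher-SST statistic of [14], for a known noise spectrum. Let $\nu_0$ be the value of $\nu$ when $A=0$, and put
$$
\mathfrak m=\max_{j\le r}\frac{|\mathcal S(1,\xi_j)|^2}{\nu_0(\xi_j)\,\alpha T\log\min(T,1/\alpha)} .
$$

**Corollary 5.1.** Assume the hypotheses of Theorem 4.2, with $0<a<b_\infty<\infty$. If $A=0$, then $\mathbb P(\mathfrak m\le x)\to(1-e^{-x})^r$ for $x\ge0$. If $A>0$ and $\xi_0\in\{\xi_1,\dots,\xi_r\}$, then $\mathfrak m\to\infty$ in probability.

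## 6. Discussion and conclusion

The following picture is not used in the proofs, but it explains the normalization. For small $\alpha$, $\mathcal S/\sqrt\alpha$ resembles a sum over the zeros of $G$ with weights of size $|V|/|\Omega'|^2$. Nearly double zeros give these weights a tail of order $x^{-2}$. The kernel cuts the tail off at $\alpha^{-1/2}$, whereas the largest weight met in time $T$ is of order $T^{1/2}$. The smaller cutoff determines the logarithm.

Several questions remain. We prove no rate of convergence, and we do not find the limit law when $a=0$, $A>0$ and $\xi=\xi_0$. Our results concern the complex reassignment rule; replacing $\Omega$ by its real part gives a different problem. Theorem 4.1 says nothing against bootstrap procedures at a fixed $\alpha$.

## Appendix A. Gaussian lemmas

We have $\mathbb EF(z)=Ae^{-2\pi^2\xi_0^2}e^{2\pi i(\xi_0z+\phi_0)}$. The noise part has the spectral representation
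$$
N(z):=F(z)-\mathbb EF(z)=\int e^{-2\pi^2\lambda^2+2\pi i\lambda z}\,d\mathsf Z(\lambda).
$$
It is real on $\mathbb R$, and its law is invariant under real translations. We call $\psi$ the *symbol* of a variable whose centered part is $\int\psi\,d\mathsf Z$. With $\psi^*(\lambda)=\overline{\psi(-\bar\lambda)}$,
$$
\operatorname{Var}\Re\!\int\psi\,d\mathsf Z=\frac14\int|\psi+\psi^*|^2p\,d\lambda. \tag{A.1}
$$

**Lemma A.1.** (i) Any finite set of the variables $\Re N^{(j)}(z)$, $\Im N^{(j)}(z)$, with $z$ of positive height, and $N^{(j)}(0)$ is nondegenerate.

(ii) Let $\mathcal K$ be a compact rectangle of points of positive height. For every entire $g$ and every $\theta>0$, $\mathbb P(\sup_{\mathcal K}|F-g|<\theta)>0$.

*Proof.* The operation $*$ maps $e^{2\pi i\lambda z}$ to $e^{2\pi i\lambda\bar z}$. So (i) follows from (A.1) and the linear independence of the functions $\lambda^je^{2\pi i\lambda z}$.

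For (ii), the support of the law of $N$ is a closed real subspace of $C(\mathcal K)$. A functional annihilating it has the form $g\mapsto\Re\int g\,d\sigma$ for a complex measure $\sigma$. By (A.1), $\int e^{2\pi i\lambda z}d\sigma+\int e^{2\pi i\lambda\bar z}d\bar\sigma=0$ for all $\lambda$. Hence $\int P(z)\,d\sigma+\int P(\bar z)\,d\bar\sigma=0$ for all polynomials $P$.

By Runge's theorem, polynomials approximate an entire $g$ on $\mathcal K$ and zero on the reflected rectangle simultaneously. Thus $\int g\,d\sigma=0$. By the Hahn–Banach theorem, the support contains every entire function. ∎

A family of Gaussian vectors is *regular* if the means are bounded and the covariance eigenvalues lie in $[c,C]$.

Let $(\mathbf x,B)$ be jointly Gaussian, with $\mathbb E|B|^2\le C$, and let $\mathbf x$ have density $\varphi$ and covariance $\Sigma$. Regressing $B$ on $\Sigma^{-1/2}(\mathbf x-\mathbb E\mathbf x)$ gives, for fixed $k$,
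$$
\varphi(x)\,\mathbb E[(1+|B|)^k\mid \mathbf x=x]\le C(\det\Sigma)^{-1/2}e^{-|\Sigma^{-1/2}(x-\mathbb E\mathbf x)|^2/4}. \tag{A.2}
$$
We call the left side a *weighted density*. For a regular family it is at most $Ce^{-c|x|^2}$.

Write $z=t-2\pi i\eta$, $w=t'-2\pi i\eta'$ and $M=1+\eta$. To obtain bounds uniform in the height, define
$$
F_z(\zeta)=M^{-\varrho/2}e^{-2\pi^2\eta^2-2\pi i\eta\zeta}F(z+\zeta),\qquad G_z=\frac1M\Big(\frac{F_z'}{2\pi i}+(\eta-\xi)F_z\Big),
$$
and $J_z=(F_z,F_z',F_z'')(0)$. By (2), for $w=z+\zeta$,
$$
|V(w)|\le M^{\varrho/2}|F_z(\zeta)|,\qquad \Omega(w)-\xi=\frac{MG_z(\zeta)}{F_z(\zeta)},\qquad \Omega(w)-\eta=\frac{F_z'(\zeta)}{2\pi iF_z(\zeta)}. \tag{A.3}
$$
The symbol of $F_z(\zeta)$ is
$$
M^{-\varrho/2}e^{2\pi i\lambda t}e^{-2\pi^2u^2+2\pi iu\zeta},\qquad u=\lambda-\eta. \tag{A.4}
$$
Since $p(\lambda)\le CM^\varrho(1+|u|)^{|\varrho|}$, all moments of $F_z(\zeta)$ are bounded uniformly in $z$ for bounded $\zeta$. By Cauchy's formula, the same holds for suprema of $F_z$ and its derivatives over fixed discs.

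Square brackets denote divided differences, extended by continuity to repeated points.

**Lemma A.2.** Fix $a>0$, and let all points have height at least $a$. The following families are regular.

(i) $(G_z(0),G_z[0,w-z])$, for $|z-w|\le1$.

(ii) $(G(z_1),G[z_1,z_2],G[z_1,z_2,z_3])$ and $(G(z_1),\tilde G(z_2))$, for bounded heights and bounded mutual distances. Here $\tilde G$ is defined as $G$, with a fixed frequency $\tilde\xi\ne\xi$.

(iii) $(J_z,J_w)$, for $|z-w|\ge1$, under Assumption 3.3. In this case the cross-covariances are $O(\rho(z,w))$, where
$$
\rho(z,w)=(1+|t-t'|)^{-2}e^{-(\eta-\eta')^2}.
$$

*Proof.* The cross-covariance bound follows from (A.4) by two integrations by parts in $\lambda$, using
$$
|p^{(j)}(\lambda)|\le C\big((1+\eta)(1+\eta')\big)^{\varrho/2}\big((1+|\lambda-\eta|)(1+|\lambda\mp\eta'|)\big)^{|\varrho|/2}.
$$
Only the lower bound on the eigenvalues remains.

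Suppose first that the mutual distances are bounded. The ratio $F_w(\zeta)/F_z(w-z+\zeta)$ equals $e^{-2\pi i(\eta'-\eta)\zeta}$ times a constant of modulus $\asymp1$. So we may replace $J_w$ by $(F_z,F_z',F_z'')(w-z)$.

If the bound fails, there is a sequence of complex linear combinations of the coordinates, with unit coefficient vectors, whose real parts have variance tending to zero. By stationarity we may take $t=0$. The symbols are $\psi_n=M^{-\varrho/2}e^{-2\pi^2u^2}P_n(u)$, with $|P_n(u)|\le Ce^{C|u|}$. Along a subsequence, $\eta$ converges in $[a,\infty]$, and $P_n$ converges locally uniformly to an exponential polynomial $P$.

We have $P\neq0$. Indeed, the functions $u^je^{2\pi iu\zeta}$ are linearly independent. So are successive divided differences of $\zeta\mapsto e^{2\pi iu\zeta}$, which vanish to exact orders $0,1,2$ at $u=0$. The factor $(u+\eta-\xi)/M$ contributed by $G$ has a nonzero limit, and at bounded heights the factors for $\xi$ and $\tilde\xi$ are not proportional.

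A finite limit of $\eta$ now contradicts Lemma A.1(i). If $\eta\to\infty$, then $\psi_n^*\sqrt p\to0$ on $|u|\le1$. By (A.1), the lower limit of the variance is then at least $c\int_{-1}^1|P|^2>0$, again a contradiction.

In particular $J_z$ is regular. This and the cross-covariance bound give (iii) at large distances. ∎

## Appendix B. Proof of Theorem 4.1

**Step 1: high frequencies.** Let $z=-ik$ with $k\in\mathbb N$, so that $M\asymp k$. By the moment bounds and the Borel–Cantelli lemma, almost surely $|F_z|,|F_z'|,|G_z'|\le k^{1/8}$ on the segment $[0,-i]$ for all large $k$.

Suppose these bounds hold and $|\Omega(z+\zeta)-\xi|\le k^{1/4}$ at some $\zeta$ in the segment. Then (A.3) gives $|F_z(\zeta)|\le Ck^{-7/8}$ and $|G_z(\zeta)|\le Ck^{-13/8}$. Hence $|G_z|\le Ck^{-13/8}$ at one of $O(k^{7/4})$ equally spaced points. By Lemma A.2(i), the latter event has probability $O(k^{7/4-13/4})$, which is summable.

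So almost surely $q(\eta)\ge\sqrt\eta$ for large $\eta$, and $|V(0,\eta)|$ grows at most polynomially. In particular,
$$
\sup_{0\le\Delta\le1}\int_{(0,\infty)}|V|e^{-q}\,d\ell_\Delta<\infty. \tag{B.1}
$$

**Step 2: the minimizer.** We use Bulinskaya's argument (see [3]): a $C^1$ Gaussian field with $k$ parameters and nondegenerate marginals almost surely avoids a submanifold of codimension greater than $k$. To see this, restrict to compact pieces and to a fixed bound on the Lipschitz constant. A hit forces the field to be within $O(r)$ of the submanifold at one of $O(r^{-k})$ net points. This has probability $O(r)$, and we let $r\to0$.

By Lemma A.1(i), neither $F$ nor $G$ vanishes at a point $-2\pi i\eta$ with $\eta>0$. They do not vanish at $0$ either, since their real parts have densities. With Step 1, it follows that $q$ is smooth and attains a positive minimum.

On $\{F\ne0\}$, the map $(F,F',F'',F''')\mapsto(F,\Omega,\Omega',\Omega'')$ is a triangular diffeomorphism. On $\{\Omega\ne\xi\}$, the map $(\Omega,\Omega',\Omega'')\mapsto(q,q',q'')$ is a triangular submersion. Thus each of the following systems has codimension one more than its number of parameters, and almost surely has no solution with $\eta,\eta'>0$:

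- $q'(\eta)=q'(\eta')=0$ and $q(\eta)=q(\eta')$, with $\eta\ne\eta'$;
- $q'(\eta)=0$ and $q(\eta)=q(0)$, where we append $(N(0),N'(0))$ to the field;
- $q'(\eta)=q''(\eta)=0$;
- $q'(\eta)=0$ and $q(\eta)=x$, for a fixed $x$.

Also $q(0)\ne x$ almost surely, since given $N(0)$ it is a nonconstant quadratic in $N'(0)$. So $\eta_*$ is unique, $D$ has no atoms, and $q''(\eta_*)>0$ if $\eta_*>0$.

**Step 3: Laplace's method.** Fix a realization and a small neighborhood $O$ of $\eta_*$. Outside $O$ we have $q\ge D+c$. By (B.1), that region contributes $O(e^{-(D+c)/\alpha})$ to $\sqrt{\pi\alpha}\,S_n$.

The $\ell_{\Delta\eta}$-measure of each interval tends to its length, so
$$
I_n:=\int_{O\cap(0,\infty)}e^{-q/\alpha}\,d\ell_{\Delta\eta}=e^{-(D+o(1))/\alpha}.
$$
Hence $\sqrt{\pi\alpha}\,S_n/I_n$ is within $\sup_O|V-V(0,\eta_*)|+o(1)$ of $V(0,\eta_*)\neq0$. Shrinking $O$ proves part 1.

For part 2, substitute $\eta=\eta_*+\sqrt\alpha\,x$. The mesh in $x$ tends to zero, and $q-D\ge c(\eta-\eta_*)^2$ on $O$. So $e^{D/\alpha}I_n/\sqrt{\pi\alpha}\to\sqrt{2/q''(\eta_*)}$.

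**Step 4: normalizations.** Suppose $(S_n-c_n)/d_n\Rightarrow Z$ along a subsequence. Let primes denote independent copies. Since $D\ne D'$ almost surely, $\alpha\log|S_n-S_n'|\to-\min(D,D')$, a variable with no atoms.

Pass to a further subsequence on which $\alpha\log|d_n|$ converges in $[-\infty,\infty]$. Then $|S_n-S_n'|/|d_n|$ almost surely tends to $0$ or to $\infty$. Tightness excludes $\infty$. Hence $Z=Z'$ almost surely, and $Z$ is constant. ∎

## Appendix C. Moments of the integrand

In Appendices C and D we assume the hypotheses of Theorem 4.2 with $a>0$.

Let $\mu=\ell_{\Delta t}\otimes\ell_{\Delta\eta}$, viewed as a measure in the $z$-plane. Since $dt\,d\eta$ is area divided by $2\pi$,
$$
\mu\{w:|w-z|\le r\}=r^2/2+O(r\sqrt\alpha),\qquad r\ge\sqrt\alpha. \tag{C.1}
$$
For $\sqrt\alpha\le\varepsilon\le1/2$ and $\kappa\ge0$, put
$$
k_\varepsilon(u)=\frac{e^{-|u|^2/\varepsilon^2}}{\pi\varepsilon^2},\qquad Y_\varepsilon=Vk_\varepsilon(G/F),\qquad Y_{\varepsilon,\kappa}(z)=Y_\varepsilon(z)\mathbf 1\{|G_z'(0)|\ge\kappa\}.
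$$
The SST integrand is $\sqrt{\pi\alpha}\,Y_{\sqrt\alpha}$.

Let $K_r(u)=r^{-2}(1+|u|/r)^{-4}$. From $1+|u|\le(1+|x|)(1+|u/x|)$ we get
$$
k_1(u/x)\le C(1+|x|)^4(1+|u|)^{-4},\qquad |Y_\varepsilon|\le C(1+|F|)^5K_\varepsilon(G). \tag{C.2}
$$
We also need a version that is uniform in the height. With $W(\eta)=M^{\varrho/2-5}$ and $R=1+|F_z(\zeta)|+|F_z'(\zeta)|$,
$$
|Y_\varepsilon(z+\zeta)|\le CW(\eta)R^5K_{\varepsilon/M^2}(G_z(\zeta)). \tag{C.3}
$$
To prove this, let $x=|\Omega-\xi|/\varepsilon$. Since $M\le1+\xi+x+|\Omega-\eta|$, (A.3) gives $|F_z|\le C(1+x)R/M$. It then gives $|G_z|\le C\varepsilon M^{-2}(1+x)^2R$. Insert both bounds in $|Y_\varepsilon|\le M^{\varrho/2}|F_z|\varepsilon^{-2}e^{-x^2}$, and use $e^{-x^2}\le C(1+x)^{-9}$.

Below, $Y_i=Y_{\varepsilon_i,\kappa}$, $\bar\varepsilon=\max(\varepsilon_1,\varepsilon_2)$, $d=|z-w|$, and
$$
\omega(d)=\min\{1,(d+\bar\varepsilon/d)/\kappa\}.
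$$
We set $\omega=1$ if $\kappa=0$ or $d=0$.

**Lemma C.1.**

(i) $\mathbb E|Y_\varepsilon(z)|\le CW(\eta)$ and $\mathbb E|Y_\varepsilon(z)-Y_{\varepsilon,\kappa}(z)|\le CW(\eta)\kappa^2$.

(ii) If $d\le1$, then $\mathbb E|Y_1(z)Y_2(w)|\le CW(\eta)^2(d+\bar\varepsilon/M^2)^{-2}\omega(d)$.

(iii) If $d\ge1$, the covariance and pseudocovariance of $Y_1(z)$ and $Y_2(w)$ are $O(W(\eta)W(\eta')\rho(z,w))$.

(iv) Suppose $Y_1$ and $Y_2$ are formed with different frequencies. Then (iii) still holds, and $\mathbb E|Y_1(z)Y_2(w)|\le C$ for $d\le1$ and bounded heights.

(v) For a rectangle $Q$ of unit duration and bounded height, $\mathbb E(\int_Q|Y_\varepsilon|\,d\mu)^3\le C\varepsilon^{-1}\log(1/\varepsilon)$.

*Proof.* Part (i) follows from (C.3), (A.2) and Lemma A.2(i) with $w=z$.

For (ii), put $\zeta=w-z$ and $r_i=\varepsilon_i/M^2$. The same three facts bound the expectation by
$$
CW^2\iint K_{r_1}(x)K_{r_2}(x+\zeta y)e^{-c|y|^2}dx\,dy=CW^2\int(K_{r_1}*K_{r_2})(\zeta y)e^{-c|y|^2}dy.
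$$
The convolution has bounded integral and is at most $C\max(r_1,r_2)^{-2}$. This gives (ii) without the factor $\omega$.

To gain that factor, use $G_z'(0)=G_z[0,\zeta]-\zeta G_z[0,0,\zeta]$. It yields
$$
\mathbf 1\{|G_z'(0)|\ge\kappa\}\le\frac{d+\bar\varepsilon/d}{\kappa}\Big(1+\frac{|G_z(0)|}{r_1}\Big)\Big(1+\frac{|G_z(\zeta)|}{r_2}\Big)\big(1+|G_z[0,0,\zeta]|\big).
$$
Inserting this lowers the exponent in $K_r$ from $4$ to $3$. The kernels remain integrable, so the same argument applies.

For (iii), note that $Y_i$ is a function of $J$. Differentiate the density of $(J_z,J_w)$ along the segment from its covariance matrix to the block diagonal part. By Lemma A.2(iii), the joint density differs from the product of its marginals by at most $C\rho\,e^{-c(|x|^2+|y|^2)}$. The variable $G_z(0)$ is a complex linear form in $J_z$ of norm $\asymp1$. So by (C.3), the integral of $|Y_i|$ against $e^{-c|x|^2}dx$ is $O(W)$.

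This argument also allows different frequencies. The rest of (iv) follows from (C.2), (A.2) and Lemma A.2(ii).

For (v), express $G(z_1),G(z_2),G(z_3)$ through their divided differences by Newton's formula. Apply (C.2), (A.2) and Lemma A.2(ii). Integrate the highest difference first, using
$$
\int K_\varepsilon(x+\theta y)e^{-c|y|^2}dy\le C(\varepsilon+|\theta|)^{-2}.
$$
This gives
$$
\mathbb E\prod_{i=1}^3|Y_\varepsilon(z_i)|\le C(\varepsilon+|z_2-z_1|)^{-2}(\varepsilon+|z_3-z_1||z_3-z_2|)^{-2}.
$$
The last factor is at most $\sum_{i=1,2}(\varepsilon+|z_3-z_i|^2)^{-2}$. By (C.1), its integral in $z_3$ is $O(1/\varepsilon)$. The remaining integral in $z_2$ is $O(\log(1/\varepsilon))$. ∎

**Lemma C.2.** Suppose the heights stay bounded, and $d\to0$, $\bar\varepsilon/d\to0$ and $\kappa/(d+\bar\varepsilon/d)\to0$. Then
$$
d^2\,\mathbb EY_1(z)\overline{Y_2(w)}-\gamma(z)\to0,\qquad d^2\,\mathbb EY_1(z)Y_2(w)-\tilde\gamma(z)\to0.
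$$
Consequently, by Lemma C.1(ii), $|\tilde\gamma|\le\gamma\le CW^2$.

*Proof.* By periodicity and passage to subsequences, we may assume that $z\to z_0$. We may also assume that $(w-z)/d$ and $d/(d+\bar\varepsilon/d)$ converge, and that $\varepsilon_i/\bar\varepsilon\to c_i$.

Let $\varphi$ be the density of $\mathbf x=(G(z),G[z,w])$. Substitute $G(z)=\varepsilon_1u$ and $G(w)=\varepsilon_2v$, so that
$$
x=\Big(\varepsilon_1u,\frac{\varepsilon_2v-\varepsilon_1u}{w-z}\Big).
$$
The real Jacobian is $\varepsilon_1^2\varepsilon_2^2/d^2$. Writing $\chi$ for the product of the two indicators, we obtain
$$
d^2\,\mathbb EY_1(z)\overline{Y_2(w)}=\iint\varphi(x)\,\mathbb E\Big[V(z)\overline{V(w)}\,k_1\Big(\frac u{F(z)}\Big)k_1\Big(\frac v{F(w)}\Big)\chi\,\Big|\,\mathbf x=x\Big]du\,dv.
$$
By (C.2) and (A.2), the integrand is dominated by $C(1+|u|)^{-4}(1+|v|)^{-4}$.

For fixed $u,v$ we have $x\to0$. The conditional Gaussian law of $(F(z),F(w),G[z,z,w],G[z,w,w])$ converges to that of $(F,F,G''/2,G''/2)(z_0)$ given $G=G'=0$.

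We claim that $\chi\to1$ in conditional probability for almost every $(u,v)$. We have
$$
G'(z)=G[z,w]-(w-z)G[z,z,w],\qquad G'(w)=G[z,w]+(w-z)G[z,w,w].
$$
After division by $d+\bar\varepsilon/d$, these converge in conditional law to
$$
\theta_1(c_2v-c_1u)\mp\theta_2G''(z_0)/2,\qquad |\theta_1|+|\theta_2|=1.
$$
For almost every $(u,v)$, the limits are almost surely nonzero, by Lemma A.1(i). Finally, $G_z'(0)$ is $G'(z)-2\pi i\eta G(z)$ times a factor $\asymp1$, and $G(z)=o(\bar\varepsilon/d)$. The same holds at $w$, which proves the claim.

Now apply dominated convergence and $\int k_1(u/F)\,du=|F|^2$. The limit is $\gamma(z_0)$. Without the conjugation, it is $\tilde\gamma(z_0)$. ∎

## Appendix D. Proof of Theorem 4.2 when $a>0$

Define
$$
X_{\varepsilon,\kappa}(s)=\int_{[0,sT]\times(a,b]}e^{-2\pi i\xi t}\,(Y_{\varepsilon,\kappa}-\mathbb EY_{\varepsilon,\kappa})\,d\mu .
$$
The integral converges in $L^1$, since $W$ is integrable for $\varrho<8$. We have $\mathcal S-\mathbb E\mathcal S=\sqrt{\pi\alpha}\,X_{\sqrt\alpha,0}$.

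**Lemma D.1.** Let $\bar\varepsilon\to0$ and $\kappa\to0$, and put $L_*=-\log\max(\bar\varepsilon,\kappa^2)$. Then
$$
\frac{\mathbb EX_{\varepsilon_1,\kappa}(s_1)\overline{X_{\varepsilon_2,\kappa}(s_2)}}{TL_*}\to\frac2\pi\,\nu(\xi)\min(s_1,s_2).
$$
Without the conjugation, the same holds with $\wp$ in place of $\nu$. For two different frequencies and $b_\infty<\infty$, both numerators are $O(T)$.

*Proof.* The last statement follows from Lemma C.1(i) and (iv).

For the others, fix $\theta\in(0,1]$ and consider the set of radii
$$
\mathcal G=[\bar\varepsilon/\theta,\theta]\setminus(\theta\bar\varepsilon/\kappa,\kappa/\theta).
$$
The removed interval is empty unless $\theta^2\bar\varepsilon<\kappa^2$. In both cases $\int_{\mathcal G}dr/r=L_*+O_\theta(1)$. Moreover, $\int\omega(r)\,dr/r\le2/\theta$ over the removed interval. By (C.1),
$$
\int_{d\in\mathcal G}\frac{\mu(dw)}{d^2}=L_*+O_\theta(1),\qquad \int_{d\in[\bar\varepsilon,1]\setminus\mathcal G}\frac{\omega(d)\,\mu(dw)}{d^2}=O_\theta(1). \tag{D.1}
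$$
Over the disc $d\le\bar\varepsilon$, the integral of $(d+\bar\varepsilon/M^2)^{-2}$ is $O(M^4)$. It is $O(1+\log M)$ if $\Delta t=\Delta\eta=0$. Taking $\theta=1$ and using Lemma C.1, we get
$$
\int|\operatorname{Cov}(Y_1(z),Y_2(w))|\,\mu(dw)\le CW(\eta)^2(L_*+M^4), \tag{D.2}
$$
with $1+\log M$ in place of $M^4$ in the continuous case.

The right side is integrable in $\eta$, since $W^2M^4=M^{\varrho-6}$ and $W^2=M^{\varrho-10}$. So the covariance of the integrals is the integral of the covariances; for $b=\infty$, exhaust the band.

By (D.2), points $z$ of very large height, or close to the ends of the band, contribute an arbitrarily small multiple of $TL_*$. Times within distance $1$ of $0$ or $s_2T$ contribute $O(L_*)$. Times beyond $s_2T+1$ contribute $O(T)$.

For the remaining $z$, take $\theta$ small. Radii outside $\mathcal G$ and the products of means contribute $O_\theta(1)$ to the integral in $w$. On $\mathcal G$, the three quantities $d$, $\bar\varepsilon/d$ and $\kappa/(d+\bar\varepsilon/d)$ are at most $\theta$, and $e^{-2\pi i\xi(t-t')}=1+O(\theta)$. By Lemma C.2 and (D.1), the integral in $w$ is therefore
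$$
L_*\big(\gamma(z)+o_{\theta\to0}(1)\big)+O_\theta(1),
$$
uniformly in $z$. Integrate in $z$, using the uniform continuity of $\gamma$ on compact bands. Then let $n\to\infty$ and $\theta\to0$.

For the pseudocovariance the phase is $e^{-4\pi i\xi t}(1+O(\theta))$, and $\tilde\gamma$ replaces $\gamma$. ∎

Taking $\varepsilon_i=\sqrt\alpha$ and $\kappa=0$ gives the variance formula in Theorem 4.2.

For the CLT, fix $\delta\in(0,1)$ and put
$$
\varepsilon=\sqrt\alpha,\qquad L=\tfrac12\log\min(T,1/\alpha),\qquad \varepsilon'=e^{-(1-\delta)L},\qquad \kappa=T^{-1/4}\mathbf 1\{T\le1/\alpha\}. \tag{D.3}
$$
Then $\max(\varepsilon,\kappa^2)=e^{-L}\le\varepsilon'$ and $1/\varepsilon'\le T^{(1-\delta)/2}$.

**Step 1: a coarser resolution.** By Lemma C.1(i), both $X_{\varepsilon,0}-X_{\varepsilon,\kappa}$ and $X_{\varepsilon',0}-X_{\varepsilon',\kappa}$ have $L^1$ norm $O(T\kappa^2)=O(\sqrt T)$. By Lemma D.1,
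$$
\frac{\mathbb E|X_{\varepsilon,\kappa}(s)-X_{\varepsilon',\kappa}(s)|^2}{TL}\to\frac{2s\nu}\pi\big(1-2(1-\delta)+(1-\delta)\big)=\frac{2s\nu}\pi\,\delta .
$$
Hence
$$
\limsup_n\,(TL)^{-1/2}\,\mathbb E|X_{\varepsilon,0}(s)-X_{\varepsilon',0}(s)|\le C\sqrt\delta. \tag{D.4}
$$
If $b_\infty=\infty$, apply Lemma D.1 also to the band $(b',b]$. Its contribution to $X_{\varepsilon',0}/\sqrt{TL}$ has a limiting variance that tends to zero as $b'\to\infty$. We may therefore work on a bounded band in the next step.

**Step 2: normality at the coarser resolution.** Let $U$ be a real linear combination of the real and imaginary parts of finitely many $X_{\varepsilon',0}(s)$, at the frequencies $\xi_j$. By Lemma D.1, $\operatorname{Var}U/(TL)$ converges. The limit is $2(1-\delta)/\pi$ times the variance of the same combination of the $Z_j(s)$, taken for the band in use. We may assume it is positive.

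Write $U=\sum_lU_l$, where $U_l$ collects the times in $[l,l+1)$. Represent $N(z)=\int\Psi(z-x)\,d\mathsf B(x)$, where $\mathsf B$ is a Brownian motion and
$$
\Psi(z)=\int\sqrt{p(\lambda)}\,e^{-2\pi^2\lambda^2+2\pi i\lambda z}\,d\lambda.
$$
By Assumption 3.3, $\Psi$ and $\Psi'$ decay faster than any power of $|t|$ on the band.

Let $m=\lceil T^{\delta/8}\rceil$, and let $\tilde U_l$ be the conditional expectation of $U_l$ given the increments of $\mathsf B$ on $[l-m,l+1+m]$. These variables are centered and $(2m+1)$-dependent.

The function $xe^{-|y/x|^2}$ is homogeneous of degree one and smooth away from $(x,y)=0$, so it is Lipschitz. Thus $Y_{\varepsilon'}$ is a Lipschitz function of $(F,G)$, with constant $O(\varepsilon'^{-3})$. Truncating $\Psi$ gives $\|U_l-\tilde U_l\|_2\le C_k\varepsilon'^{-3}m^{-k}$ for every $k$. Therefore $\|U-\sum\tilde U_l\|_2\to0$.

We use [8, Theorem 2.6]: if centered $m_0$-dependent variables $x_l$ have a sum of variance one, the Kolmogorov distance of that sum from $N(0,1)$ is at most $75(10m_0+1)^2\sum\mathbb E|x_l|^3$. By Jensen's inequality and Lemma C.1(v), the bound here is
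$$
O\Big(\frac{m^2\,T\,\varepsilon'^{-1}\log T}{(TL)^{3/2}}\Big)=O(T^{-\delta/4}\log T)\to0.
$$
The Cramér–Wold device gives joint normality at the resolution $\varepsilon'$.

Finally, let $\delta\to0$ and $b'\to\infty$. The Gaussian limits converge, and by Step 1 the approximation errors vanish in $L^1$. So the weak convergence passes to $X_{\varepsilon,0}$ (see [6, Theorem 3.2]), and $X_{\varepsilon,0}/\sqrt{TL}\Rightarrow\sqrt{2/\pi}\,Z$. Since $\log\min(T,1/\alpha)=2L$, this is the assertion. ∎

## Appendix E. Proof of Theorem 4.2 when $a=0$

Here $A=0$ or $\xi\ne\xi_0$. Keep $\varepsilon,\kappa,L$ from (D.3), and take $\bar\varepsilon=\varepsilon$ in $\omega$. Let $X^{\rm low}$ be the part of $X_{\varepsilon,0}(s)$ with heights in $(0,a']$. We show that, for small $a'$,
$$
\limsup_n\,(TL)^{-1/2}\,\mathbb E|X^{\rm low}|\le C\sqrt{a'},\qquad \sup_{0<\eta\le a'}\langle\gamma\rangle\le C. \tag{E.1}
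$$
The theorem then follows from Appendix D on $(a',b]$ by letting $a'\to0$.

Fix a small $d_0$, and let $4\pi a'\le d_0$. All heights below lie in $(0,a']$. For $d\le d_0$, put
$$
\mathbf x=(G(z),G[z,w]),\qquad H=2\pi i\big(G[z,w]+2\pi i\xi G(z)\big).
$$
Suppose for a moment that $z=w$ is real. By (4), $(G,\Re H)$ is an invertible affine image of $(N,N',N'')$, and $\Im H$ is deterministic. By smoothness, $(G(z),\Re H)$ is therefore regular in our range, and $\Im H$ has standard deviation $O(d_0)$.

Let $Y^{\rm in}=Y_\varepsilon\mathbf 1\{|\Omega-\xi|\le\xi/2\}$. Then $|Y_\varepsilon-Y^{\rm in}|\le C|F|$. Write $\operatorname{av}$ for the $\ell_{\Delta t}$-integral over a unit interval of simultaneous real translations of $z$ and $w$. We first prove
$$
\operatorname{av}\mathbb E\big[|Y^{\rm in}(z)|\,;\,|G'(z)|<\kappa\big]\le C\kappa^2,\qquad
\operatorname{av}\mathbb E\big[|Y^{\rm in}(z)Y^{\rm in}(w)|\,;\,|G'(z)|\ge\kappa\big]\le\frac{C\omega(d)}{(d+\varepsilon)^2}. \tag{E.2}
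$$

**Step 1: the null case.** Three covariance eigenvalues of $\mathbf x$ are bounded below. Let $\sigma^2$ be the smallest one, and let $\bar\eta=(\eta+\eta')/2$. We claim that $\sigma\ge c\bar\eta^2$, and we may assume that $\sigma$ is small.

Translate so that $z,w=-2\pi i\bar\eta\mp\tau/2\pi$, with $\tau\in\mathbb C$. Replace $G[z,w]$ by the divided difference of $e^{2\pi i\xi\,\cdot}G$. This change of coordinates is bounded and has a bounded inverse. By (A.1), there are $c_1,c_2$ with $|c_1|+|c_2|=1$ such that
$$
\psi=c_1(\lambda-\xi)e^{2\pi i\lambda z}+c_2(\lambda^2-\xi^2)\Theta(\lambda),\qquad \Theta(\lambda)=e^{4\pi^2\bar\eta\lambda}\,\frac{\sin((\lambda+\xi)\tau)}{(\lambda+\xi)\tau},
$$
satisfies $\|\psi+\psi^*\|_{L^2[0,1]}=O(\sigma)$.

The function $\psi+\psi^*$ solves a monic differential equation of order eight with bounded constant coefficients. By compactness, its $L^2[0,1]$ norm controls its initial data. So it is $O(\sigma)$ on every fixed disc.

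Evaluating at $\lambda=-\xi$ gives $c_1=O(\sigma)$. The maximum principle then gives $c_2\Theta+\bar c_2\Theta^*=O(\sigma)$ on the unit disc. There $\Theta$ is close to $1$, so $\log\Theta-\log\Theta^*$ is constant up to $O(\sigma)$.

Use $\log(\sin x/x)=-x^2/6-x^4/180+O(x^6)$, and compare the coefficients of $\lambda$, $\lambda^2$ and $\lambda^3$. We find
$$
\bar\eta=O(\sigma+|\tau|^2),\qquad \Im\tau^2=O(\sigma+|\tau|^4),\qquad \Re\tau^4=O(\sigma+|\tau|^6).
$$
Since $|\tau|^4=\Re\tau^4+2(\Im\tau^2)^2$, we get $|\tau|^4=O(\sigma)$, and the claim follows. By (A.2), the weighted densities of $\mathbf x$ are at most $C\bar\eta^{-2}e^{-c|x|^2}$.

On $\{|\Omega-\xi|\le\xi/2\}$ we have $|F'|\le C|F|$, and
$$
\pi\xi|F|^2\le\Im(F'\bar F)\le C|F|\,(|\Im F|+|\Im F'|).
$$
Thus $|F|\le C\eta|B|$, where $B=(\Im F,\Im F')/\eta$. The vector $B$ has bounded variance, because $F$ is real on $\mathbb R$. By (C.2),
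$$
|Y^{\rm in}|\le C\eta^3(1+|B|)^5K_{\varepsilon\eta}(G).
$$
The proof of Lemma C.1(i) and (ii) now bounds the two expectations in (E.2) by
$$
C\eta\kappa^2\qquad\text{and}\qquad C(\eta\eta')^3\bar\eta^{-2}(d+\varepsilon\bar\eta)^{-2}\omega(d).
$$
This proves (E.2). The same estimates give $\gamma\le C\eta^4$.

**Step 2: $A>0$ and $\xi\ne\xi_0$.** Let $\Lambda(\mathbf x)$ be $\Im H$ minus the linear part of its regression on $(G(z),\Re H)$. The regression coefficients are $O(d_0)$.

Under translation by $t$, the variance $\sigma^2$ of $\Lambda(\mathbf x)$ is unchanged. Its mean $u(t)$ is a sinusoid of frequency $\xi_0$. By (4), the amplitude is
$$
4\pi^2|\xi^2-\xi_0^2|Ae^{-2\pi^2\xi_0^2}+O(d_0)\ge c_0>0.
$$
By (A.2), the weighted densities of $\mathbf x$ are at most $C\sigma^{-1}e^{-(\Lambda(x)-u(t))^2/4\sigma^2}$.

Choose $c$ so that $|\Lambda(x)|\le c_0/4$ for $|x|\le c$. For such $x$, the integral of this bound over a unit interval of $t$ is bounded. Indeed, $|u'|$ is bounded below where $|u|\le c_0/2$, and elsewhere the bound is itself $O(1)$. Taking $x=0$ and $w=z$ gives $\langle\gamma\rangle\le C$.

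Suppose $\Delta t=0$, and majorize the integrands in (E.2) using (C.2) and the indicator bound in Lemma C.1(ii). On $\{|\mathbf x|\le c\}$, the averaged weighted density is bounded, so the proof of that lemma applies.

On $\{|\mathbf x|>c\}$, one of $|G(z)|,|G(w)|$ is at least $cd/4$. Its kernel is then $O((d+\varepsilon)^{-2})$, and the other kernel has bounded weighted expectation. For the first bound in (E.2), we may assume $\kappa>0$, so that $\kappa\ge\varepsilon$. Then $|\mathbf x|>c$ and $|G'|<\kappa$ force $K_\varepsilon(G)\le C\varepsilon^2\le C\kappa^2$. This proves (E.2) for $\Delta t=0$.

If $\Delta t>0$, a translation by at most $\Delta t$ amounts in law to changing the means by $O(\varepsilon)$. This changes the majorants by bounded factors, and the threshold $\kappa$ by a bounded factor. So the sums are bounded by constant multiples of the integrals.

**Step 3: summation in time.** Put $Y^\sharp=Y_\varepsilon-Y^{\rm in}\mathbf 1\{|G'|<\kappa\}$, a function of $(F,F',F'')$. By (E.2), replacing $Y_\varepsilon$ by $Y^\sharp$ changes $X^{\rm low}$ by $O(\sqrt T)$ in $L^1$.

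We next show that, for large $|t-t'|$,
$$
|\operatorname{Cov}(Y^\sharp(z),Y^\sharp(w))|\le C|t-t'|^{-2}. \tag{E.3}
$$
A real linear form in $(N,N',N'')(z)$ has symbol $e^{-2\pi^2\lambda^2+2\pi i\lambda t}P(\lambda)$, where $(\partial_\lambda^2-16\pi^4\eta^2)^3P=0$. If its variance is one, the initial data of $P$ are bounded, as in Step 1. Then $P,P',P''$ are $O(e^{C|\lambda|})$.

Two integrations by parts show that the whitened vectors at $z$ and $w$ have cross-covariance $O(|t-t'|^{-2})$. As in Lemma C.1(iii), their joint density differs from the product by at most $C|t-t'|^{-2}e^{-(|x|^2+|y|^2)/4}$.

Integrating $|Y^\sharp|\le|Y_\varepsilon|$ against $e^{-|x|^2/4}$ amounts to taking an expectation with the noise covariance doubled. That expectation is bounded by (C.2), since $G(z)$ is regular. This proves (E.3).

Split time into blocks of length $d_0/2$, and let $X_l$ be the integral of $e^{-2\pi i\xi t}Y^\sharp$ over block $l$ and heights $(0,a']$. By (E.2) and (D.1),
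$$
\sum_l\mathbb E|X_l|^2\le Ca'TL+CT.
$$
Use the Cauchy–Schwarz inequality for blocks at bounded distance, and (E.3) for the others. This gives $\operatorname{Var}\sum_lX_l\le Ca'TL+CT$, and hence (E.1). ∎

## Appendix F. Proofs of Theorem 4.3 and Corollary 5.1

*Proof of Theorem 4.3.* All domains of integration lie in a fixed compact rectangle of positive heights. Apply Lemma A.1(ii) on a slightly larger rectangle, with $g=e^{2\pi i\xi z}$ and with $g=e^{2\pi i(\xi+2)z}$. We obtain two events of positive probability:

- on $E_1$, $|\Omega-\xi|\le1/2$ and $\Re(e^{-2\pi i\xi t}V)\ge c$ throughout the rectangle;
- on $E_0$, $|\Omega-\xi|\ge1$ and $|V|\le C$ throughout the rectangle.

Hence $|\mathcal S|\ge u_n$ on $E_1$ and $|\mathcal S|\le v_n$ on $E_0$, for deterministic numbers with $v_n/u_n\le Ce^{-3/(4\alpha)}\to0$.

Suppose $(\mathcal S-c_n)/d_n$ converges weakly. By tightness, for some $K$ the event $\{|\mathcal S-c_n|\le K|d_n|\}$ meets both $E_0$ and $E_1$. So $2K|d_n|\ge u_n-v_n$. It follows that $v_n/d_n\to0$ and that $c_n/d_n$ is bounded. Along a subsequence, the normalized statistic therefore converges to a constant on $E_0$. The limit law has an atom of mass at least $\mathbb P(E_0)$. ∎

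*Proof of Corollary 5.1.* If $A=0$, the symmetry $\Phi\mapsto-\Phi$ gives $\mathbb E\mathcal S=0$. Also $\wp=0$. So the variables $|Z_j(1)|^2/\nu_0(\xi_j)$ are independent standard exponentials.

Let $A>0$ and $\xi=\xi_0$. Substituting $G=\varepsilon u$, as in Lemma C.2, gives uniformly on the band
$$
\mathbb EY_\varepsilon\to e^{-2\pi^2\eta^2}\varphi_G(0)\,\mathbb E[F|F|^2\mid G=0],
$$
where $\varphi_G$ is the density of $G(z)$. Since $G$ is centered, $\varphi_G(0)$ does not depend on $t$. Neither do the conditional variance $v$ and pseudovariance $\tilde v$ of $F$.

With $x=\mathbb EF(z)$, the conditional expectation equals $x|x|^2+2vx+\tilde v\bar x$. After multiplication by $e^{-2\pi i\xi_0t}$, its time average is $e^{2\pi i\phi_0}|x|(|x|^2+2v)$. Hence $|\mathbb E\mathcal S(1,\xi_0)|\asymp\sqrt\alpha\,T$. By Theorem 4.2 the fluctuations are $O_{\mathbb P}(\sqrt{\alpha T\log T})$, so $\mathfrak m\to\infty$ in probability. ∎
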